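# The Price of a Deadline: Minimax Regret of χ²-Robust Planning with Few Rollouts per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that hedges against a library of $d$ opponent models may have time to simulate only $N$ of them before it acts. We determine what this deadline costs over $T$ decisions. Costs lie in $[0,1]$, rollouts concern only the current step, and regret is measured in the exact robust cost against the best of $K$ policies, where $2\le K\le 2^T$. For a $\chi^2$ ball of radius $\rho\ge1$ around a known, time-varying belief, and $N$ at most a small constant fraction of $d$, the minimax regret per step is, up to absolute constants,

$$
\min\Big\{1,\ \sqrt{\frac{\rho}{M}},\ \frac dM\Big\},\qquad M=N\min\Big\{N,\ \log\Big(2+\frac{T}{\log_2K}\Big)\Big\}.
$$

The upper bound $O(d/M)$ holds for every $\phi$-divergence and every radius. Thus $O(\sqrt{d/\delta})$ rollouts per step give regret $\delta$ over horizons exponential in $N$, although a single decision can require a constant fraction of the library. The planner uses ordinary rollouts with signed weights to reproduce, in expectation, a more accurate adaptive computation.

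## 1 Introduction

A vehicle that must replan every tenth of a second cannot simulate every opponent it considers plausible. The racing system FormulaZero of Sinha et al. [1] keeps a belief over $d$ prototype opponents and scores each plan by its worst expected cost over a divergence ball around that belief. To meet the deadline, it draws $N$ prototypes and solves the robust problem on the sample. Sinha et al. bound the resulting error by $O_\rho(\sqrt{\log N/N})$.

That bound describes one estimator at one step. The question behind it is how much robustness any planner can obtain from a given budget over a whole race. Repetition might seem useless, since beliefs and costs change at every step and sampling bias does not average out. We show that it changes the answer.

**Problem:** At each step $t\le T$, the environment fixes a belief $w(t)$ over the prototypes, a finite set of plans, and costs $c_i(t;a)\in[0,1]$ for plan $a$ against prototype $i$. Each of $K$ policies $\pi$ recommends a plan $\pi(t)$. All of these may depend on the past, so the belief can come from any online update.

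The agent sees everything except the costs. It makes at most $N$ rollouts, possibly adaptively, and then picks a plan $a_t$. A rollout of prototype $i$ reveals $c_i(t;\cdot)$ for the current step. The agent receives no other information about costs. The robust cost is

$$
R_t(a)=\sup\Big\{\sum_iw_i(t)\ell_ic_i(t;a):\ \ell\ge0,\ \sum_iw_i(t)\ell_i=1,\ \sum_iw_i(t)\phi(\ell_i)\le\rho\Big\}. \tag{1}
$$

Here $\rho>0$, and $\phi:[0,\infty)\to[0,\infty]$ is closed, convex and finite near $1$, with $\phi(1)=0$. Nonnegativity is no restriction, because subtracting a tangent at $1$ leaves (1) unchanged. We study

$$
\mathrm{Reg}=\inf_{\text{agent}}\ \sup_{\text{environment}}\ \max_\pi\ \frac1T\,\mathbb E\sum_{t=1}^T\big[R_t(a_t)-R_t(\pi(t))\big].
$$

**Contributions:** We give (i) a planner and a regret bound for every divergence ball, and (ii) a matching lower bound for $\chi^2$ balls with $\rho\ge1$, when $N$ is at most a small constant fraction of $d$. The bounds agree up to absolute constants in $N,d,\rho,T,K$ jointly, for $2\le K\le2^T$. They also agree for the corresponding higher-power and conditional value-at-risk (CVaR) balls.

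Section 2 states the results. Section 3 builds the planner, and Section 4 explains the lower bound. The appendices contain the proofs.

### 1.1 Related work

Duchi and Namkoong [2] and Li [3] study the sample complexity of a single robust evaluation. Levy et al. [4] show that the sampled $\chi^2$ and CVaR costs have worst-case bias of order $N^{-1/2}$, up to a logarithm. Their multilevel correction occasionally needs very large batches, which a deadline forbids.

The closest rate in the literature is for learning the distribution of the biases of $T$ coins from $N$ tosses each. Tian, Kong and Valiant [5] obtain error $1/N$ for exponentially large $T$. Vinayak et al. [6] obtain $1/\sqrt{N\log T}$ in an intermediate range. The form of $M$, and the use of polynomial approximation and moment matching, come from that line of work. Our Lemma 1 removes the polynomial prefactor from a coefficient bound in [6]. A coin has one unknown parameter, whereas (1) is an optimization problem with $d$ unknown costs. The finite library, which produces the term $d/M$, has no counterpart for coins.

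Our algorithms are classical, but their subroutines are modeled on quantum search and amplitude estimation [7], whose outcome probabilities are low-degree polynomials [8]. Splitting a mean into levels follows Heinrich [9]. Finding the large terms of a sum and estimating the rest follows van Apeldoorn, Gribling and Nieuwboer [10]. The lower bound is related to degree bounds for symmetric functions and approximate counting [11, 12], and to the indistinguishability theorem of Bogdanov et al. [13].

## 2 Regret under a rollout budget

Throughout, $C$ and $c$ are positive absolute constants that may change between lines, and $\lesssim,\asymp$ hide only such constants. We assume $N\ge1$ and $2\le K\le2^T$, and set

$$
L=\min\{N,\ \log(2+T/\log_2K)\},\qquad M=NL.
$$

The divergence enters through its growth. For $x>0$, define

$$
\Phi(\ell)=\max\Big\{\ell,\frac{\phi(\ell)}\rho\Big\},\qquad
\omega(x)=\sup_{\ell\ge1}\min\Big\{\frac{\ell}{\Phi(\ell)},\frac{\ell}{\sqrt{x\Phi(\ell)}}\Big\},\qquad
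\epsilon(x)=\min\Big\{\omega(x),\frac dx\Big\}.
$$

Directly from the definitions,

$$
\epsilon(x)=1\quad(x\le1),\qquad \epsilon(x/r)\le r\,\epsilon(x)\quad(r\ge1). \tag{2}
$$

**Theorem 1 (Every divergence).** *For every $\phi$, $\rho$ and $d$,*

$$
\mathrm{Reg}\lesssim\min\{\omega(M),\ d/M\}.
$$

At a fixed radius, $\omega(x)$ is $O(x^{-1/2})$ for $\chi^2$ and $O(1/\log x)$ for the Kullback–Leibler divergence. For total variation it does not tend to zero. The bound $d/M$ applies to all three.

The *power ball* with exponent $k\in[2,\infty)$ and level $\alpha$ has the constraint $\sum_iw_i\ell_i^k\le\alpha^{1-k}$. For $k=\infty$ the constraint is $\ell\le1/\alpha$, which gives CVaR. The case $k=2$ is the $\chi^2$ ball of radius $\rho=1/\alpha-1$.

**Theorem 2 (Minimax rate).** *There is an absolute constant $c_0>0$ such that, for every power ball with $2\le k\le\infty$ and $0<\alpha\le1/2$, and every $N\le c_0d$,*

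$$
\mathrm{Reg}\asymp\min\Big\{1,\ \frac1{\sqrt{\alpha M}},\ \frac dM\Big\}.
$$

An agent with $N=d$ can compute (1) exactly. Hence, for $\chi^2$ with $\rho\ge1$ and $\delta$ below an absolute constant, the theorems determine the order of the smallest budget that achieves regret $\delta$:

| Horizon | Rollouts per step |
|---|---|
| $T=1$, $K=2$ | $\min\{\rho/\delta^2,\ d\}$ |
| $T\to\infty$, $K$ fixed | $\min\{\sqrt\rho/\delta,\ \sqrt{d/\delta},\ d\}$ |

A rule that uses only the current step's data needs at least the budget in the first row at every horizon, because the environment can repeat one hard step. Minimizing the sampled robust cost is such a rule.

## 3 Planning with signed weights

We first fix one step and one plan, and write $w$, $c_i$ and $R$ for the belief, the costs and the robust cost.

### 3.1 Simulating accurate queries

Fix a sampling distribution $P$ on the prototypes. A *query of size $n>0$* specifies a function $f(i,c_i)$, whose mean under $P$ we call $p$. There are two kinds.

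- In a **mean query**, $f\in[0,1]$. The answer $\hat p\in[0,1]$ satisfies $\mathbb E|\hat p-p|\le C(\sqrt p/n+1/n^2)$.
- In a **search query**, $f\in\{0,1\}$. The answer is a pair $(i,c_i)$ with $f=1$, or "none". The latter has probability at most $1/(n^2p)$.

An execution of an adaptive query algorithm is *valid* if each answer has its guarantee conditionally on the past. Direct sampling spends about $n^2$ rollouts on a query. Signed weights allow fewer.

**Proposition 1 (Simulation).** *Suppose that a query algorithm has total size at most $m\le N/8$ on every execution. From $N$ i.i.d. rollouts drawn from $P$, one can compute a pair $(W,\hat R)$ such that*

$$
|W|\le e^{Cm^2/N},\qquad \mathbb E[Wf(\hat R)]=\mathbb Ef(R^\circ)\quad\text{for all bounded measurable }f,
$$

*where $R^\circ$ is the output of a valid execution. If $2m^2\le N$, then $W=1$.*

Appendix A.1 contains the proof. The weight depends only on the total size, however many adaptive queries are made.

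### 3.2 Estimating the robust cost

**Proposition 2 (Query complexity).** *For every $x>0$ there is a query algorithm of total size at most $C\sqrt x$ whose output lies in $[0,1]$ and satisfies $\mathbb E|R^\circ-R|\lesssim\epsilon(x)$ in every valid execution. It uses $P=w$ if $\omega(x)\le d/x$, and uniform $P$ otherwise.*

The proof, in Appendix A.3, minimizes the two-variable dual of (1) by tracking its level sets. Early stages need only coarse evaluations, so their sizes decay geometrically. This matters because one lost logarithm could cancel the whole gain at polynomial horizons.

Combining the two propositions with a preliminary estimate gives the score that the planner uses. Appendix A.5 has the construction.

**Proposition 3 (Scores).** *From $N$ rollouts, drawn without reference to the plan, one can compute a score $\hat C$ such that*

$$
|\mathbb E\hat C-R|\le\beta:=C\epsilon(M),\qquad \mathbb Ee^{|\hat C-R|/\sigma}\le2,\quad\text{where }\sigma:=Ce^{L/2}\epsilon(M).
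$$

### 3.3 Updating the policy weights

Individual scores are noisy and may be negative. Exponential weights average this noise over time.

> **Algorithm 1: Robust planning with signed scores**
>
> Set $\gamma=\sigma^{-1}\sqrt{(\log K)/T}$ and $v_0(\pi)=1/K$. For $t=1,\dots,T$:
> 1. Make the $N$ rollouts of Proposition 3.
> 2. Use them to compute a score $\hat C_t(\pi)$ for each plan $\pi(t)$.
> 3. Set $v_t(\pi)\propto v_{t-1}(\pi)e^{-\gamma\hat C_t(\pi)}$.
> 4. Draw $\pi\sim v_t$ and play $\pi(t)$.

The regret is at most $2\beta+2\sigma\sqrt{(\log K)/T}$, which gives Theorem 1 (Appendix A.6).

## 4 Limits of any planner

A lower bound on estimation bias would not prove Theorem 2. The agent sees its rollouts before acting, so it may beat every policy on some steps and offset its losses on others.

We control this advantage through saturation. Under a power ball, a plan that has cost $1$ on belief mass at least $\alpha$ has robust cost exactly $1$. We construct two distributions over plans that rollouts can barely distinguish. One often falls slightly below saturation, while the other has a much smaller expected deficit. Each is paired with a saturated plan. The agent then loses by choosing the wrong policy, and gains almost nothing by departing from the right one. Appendix B gives the proof.

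## 5 Conclusion

For $\chi^2$-robust planning in the range of Theorem 2, $N$ rollouts per step have effective size $N\min\{N,\log(2+T/\log_2K)\}$. For every divergence, long-run regret is small once $N$ is a large multiple of $\sqrt d$.

The gain is logarithmic in $T$, as the lower bound shows it must be, and our constants are too large for direct deployment. Regret is evaluated along the states actually visited. The lower bound does not cover agents that postpone rollouts to later steps. Matching bounds for other divergences, small radii, and $N$ close to $d$ are not established here.

## A Upper bound

### A.1 Proof of Proposition 1

We use the following lemma, proved in Appendix A.2.

**Lemma 1.** *Let $f$ be a polynomial of degree at most $n\le N/2$ with values in a real normed space. Write $f(p)=\sum_jb_j\binom Njp^j(1-p)^{N-j}$. Its order-$N$ Bernstein coefficients $b_j$ satisfy*

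$$
\max_j\|b_j\|\le Ce^{2n^2/N}\sup_{[0,1]}\|f\|.
$$

A query of size $n\le1$ can be answered by $0$ or "none" without rollouts. Give each other query $N'=\lfloor Nn/m\rfloor$ fresh rollouts. These allocations sum to at most $N$, and $N'\ge Nn/(2m)\ge4n$.

If $N'\ge n^2$, use the sample mean, or return a marked sample if there is one. This meets the guarantee with weight $1$. When $2m^2\le N$, every query falls in this case.

Suppose that $N'<n^2$. Write $p=\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$, and put $\bar n=\lceil n\rceil$. An even trigonometric polynomial in $\vartheta$ is an algebraic polynomial in $p$ of the same degree.

For a mean query, take Jackson's density $J(u)\propto(\sin(\bar nu/2)/\sin(u/2))^4$ on $[-\pi,\pi]$. It has degree $2\bar n-2\le2n$ and second moment $O(n^{-2})$. Draw $u\in[0,\pi]$ from the density $J(u-\vartheta)+J(u+\vartheta)$ and answer $\hat p=\sin^2(u/2)$. Then $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\lesssim n^{-2}$, which implies the guarantee.

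For a search query, answer "none" with probability

$$
\Big(\frac{\sin(\bar n\vartheta/2)}{\bar n\sin(\vartheta/2)}\Big)^2\le\frac1{n^2p}.
$$

Otherwise return a draw from $P$ conditioned on being marked.

In both cases, the law of the outcome ($u$, or the success bit) is an $L^1$-valued polynomial in $p$ of degree at most $2n$, with norm $1$ on $[0,1]$. Let $b_j$ be its order-$N'$ coefficients. Randomly round the $N'$ observed query values to bits, and let $j\sim\mathrm{Bin}(N',p)$ be their sum. Draw an outcome $o$ from $|b_j|/\|b_j\|_1$ and give it weight $\|b_j\|_1\operatorname{sign}b_j(o)$. If $b_j=0$, use weight zero.

The weighted law of $o$ is $\mathbb Eb_j$, which is the desired law. For a search, $b_0$ is the point mass on "none". A success therefore has $j\ge1$, and the first marked rollout has the required conditional law.

Since $n^2/N'>1$, Lemma 1 bounds the absolute weight by $e^{Cn^2/N'}\le e^{2Cnm/N}$. Let $W$ be the product of the weights. Then $|W|\le e^{2Cm^2/N}$, and conditioning on the queries successively gives the expectation identity. ∎

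### A.2 Proof of Lemma 1

By applying norm-one linear functionals, we may assume that $f$ is real and bounded by $1$ on $[0,1]$. We have $b_0=f(0)$ and $b_N=f(1)$. For $0<j<N$, put $x=j/N$, $z=1-x+xe^{\mathrm iu}$ and $\xi=xe^{\mathrm iu}/z$. Extracting a Fourier coefficient gives

$$
\binom Njx^j(1-x)^{N-j}b_j=\frac1{2\pi}\int_{-\pi}^{\pi}z^Nf(\xi)e^{-\mathrm iju}\,du.
$$

Define $s\ge0$ by $\cosh s=|\xi|+|1-\xi|=1/|z|$. Bernstein's ellipse inequality gives $|f(\xi)|\le e^{ns}$. For $0\le v\le1$,

$$
\sup_s\,(vs-\log\cosh s)=\sum_{r\ge1}\frac{v^{2r}}{2r(2r-1)}\le v^2.
$$

Taking $v=2n/N$ yields $|z|^{N/2}|f(\xi)|\le e^{2n^2/N}$. Since $|z|^2=1-4x(1-x)\sin^2(u/2)$, the remaining factor $|z|^{N/2}$ has integral $O((Nx(1-x))^{-1/2})$. By Stirling's formula, the factor multiplying $b_j$ is at least $c(Nx(1-x))^{-1/2}$. ∎

### A.3 Proof of Proposition 2

Rescale $\phi$ so that $\rho=1$. Write $\epsilon=\epsilon(x)$, and let $Z=c_i$ with $i\sim w$. Let $C_1$ be a large absolute constant, fixed in Lemma 2. If $C_1\epsilon\ge1$, output $0$. Otherwise $x>1$, and we distinguish **case (a)**, $\epsilon=\omega(x)$, from **case (b)**, $\epsilon=d/x<\omega(x)$.

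**Truncation.** Let $\tilde R$ be the value of (1) under the extra constraint $\ell\le\bar\ell$. In case (b), take $\bar\ell=2/\min_{w_i>0}w_i$, so that $\tilde R=R$.

In case (a), take $\bar\ell=\epsilon x$ and $V=\epsilon^2x$. Since $\omega(x)\ge x^{-1/2}$, we have $\bar\ell>1$ and $V\ge1$. Every $\ell\ge1$ satisfies $\ell\le\epsilon\Phi(\ell)$ or $\ell^2\le V\Phi(\ell)$. With $\phi_+(\ell)=\phi(\max\{\ell,1\})$, it follows that

$$
\ell^2\le V(\ell+\phi_+(\ell))\quad(0\le\ell\le\bar\ell),\qquad \ell\le\epsilon(\ell+\phi(\ell))\quad(\ell\ge\bar\ell). \tag{3}
$$

Capping a feasible density at $\bar\ell$ therefore removes mass at most $2\epsilon$. As in [3], restore that mass by raising coordinates that are below $1$ toward $1$. Neither operation increases $\phi$. Thus $R-2\epsilon\le\tilde R\le R$.

**Duality.** For $\theta=(\lambda,\eta)$ with $\lambda>0$, define

$$
g_\theta(z)=\sup_{0\le\ell\le\bar\ell}\{\eta+\ell(z-\eta)-\lambda\phi(\ell)\},\qquad F(\theta)=\lambda+\mathbb Eg_\theta(Z).
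$$

The function $F$ is finite and convex, and Lagrange duality gives $\tilde R=\inf F$ [14]. We have $g_\theta(z)\ge z$, with equality at $\eta=z$, and $g_\theta(z)\le\eta$ when $\eta\ge z$.

Projecting $\eta$ onto $[0,1]$ therefore cannot increase $F$. Adding $\epsilon$ to $\lambda$ increases $F$ by at most $\epsilon$. Also $F\ge\lambda$ and $F(\epsilon,1)\le1+\epsilon$. Consequently, on $\Theta=[\epsilon,1+\epsilon]\times[0,2]$,

$$
F^*:=\min_\Theta F\in[\tilde R,\tilde R+\epsilon]\subset[0,2].
$$

Call an estimate $\hat F$ of $F(\theta)$ *$\tau$-good* if

$$
\big|\min\{\hat F,F^*+\tau\}-\min\{F(\theta),F^*+\tau\}\big|\le\tau/32.
$$

**Lemma 2.** *For $\theta\in\Theta$ and $C_1\epsilon\le\tau\le8$, queries of total size $C\sqrt x(\epsilon/\tau)^{1/4}$ produce a $\tau$-good estimate with probability at least $2/3$.*

Appendix A.4 contains the proof.

**Tracking level sets.** Let $S_\tau=\{\theta\in\Theta:F(\theta)\le F^*+\tau\}$, and let $\theta^*$ be a minimizer. Run stages $j=j_0,\dots,0$ with $\tau_j=2^jC_1\epsilon$ and $\tau_{j_0}\in[4,8)$. At the start of a stage with parameter $\tau$, we hold a point $\theta_c$, a symmetric convex set $B$ and a number $u$. The invariant is

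$$
\theta_c\in S_\tau,\qquad B\subset S_\tau-S_\tau\subset11B,\qquad |u-F^*|\le\tau/2. \tag{4}
$$

Since $F\le4$ on $[\epsilon,1+\epsilon]\times[1,2]$, it holds initially with $\theta_c=(\epsilon,1)$, $B=[-1,1]^2$ and $u=0$.

Cover $\theta_c+11B$ by a bounded number of translates of $B/96$. Call their centers that lie in $\Theta$ the *net*. At each net point, let $\hat F$ be the median of $C(j+1)$ estimates from Lemma 2. All medians are $\tau$-good except with probability $4^{-j}$.

Let $\underline F$ be the least median, and let $\Gamma$ be the set of net points with $\hat F\le\underline F+\tau/4$. Choose the new $\theta_c$ in $\Gamma$, replace $B$ by $\operatorname{conv}(\Gamma-\Gamma)$, and replace $u$ by the projection of $\underline F$ onto $[u-\tau,u+\tau]$. If the net is empty, change nothing.

Suppose that (4) holds and all medians are good. A planar convex body $S$ with centroid $0$ satisfies $-S\subset2S$. Hence $S_\tau$ contains a translate of $B/3$. Since $S_\tau\subset\theta_c+11B$, every translate of $S_\tau/32$ inside $S_\tau$ contains a net point.

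Applying this to $\theta^*+(S_\tau-\theta^*)/32\subset S_{\tau/32}$ gives $-\tau/32\le\underline F-F^*\le\tau/16$. Goodness then shows that $\Gamma\subset S_{\tau/2}$ and that $\Gamma$ contains every net point in $S_{3\tau/16}$. For each $y\in S_\tau$, the set

$$
\theta^*+(y-\theta^*)/8+(S_\tau-\theta^*)/32\subset S_{5\tau/32}
$$

therefore meets $\Gamma$. In every direction, the width of $\Gamma$ is thus at least $1/8-1/32>1/11$ times that of $S_\tau$. This proves (4) at $\tau/2$.

If the first bad median occurs at stage $j$, the final error $|u-F^*|$ is at most $\tau_j/2+\sum_{i\le j}\tau_i\le3\tau_j$. Hence

$$
\mathbb E|u-F^*|\le\tau_0+3\sum_j4^{-j}\tau_j\lesssim\epsilon.
$$

Output the projection of $u$ onto $[0,1]$. The total size is at most $C\sqrt x\sum_j(j+1)2^{-j/4}\lesssim\sqrt x$. ∎

### A.4 Proof of Lemma 2

Put $\mathcal E=F(\theta)-F^*$. An estimate with error at most $\max\{\tau,\mathcal E\}/32$ is $\tau$-good. For a variable in $[0,U]$ with mean $\mu$, a mean query of size $n$ has expected error

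$$
O\big(\sqrt{U\mu}/n+U/n^2\big). \tag{5}
$$

**Case (a).** Let $Y=(Z-\eta)_+\in[0,1]$, and for $y\ge0$ define

$$
h(y)=\sup_{0\le\ell\le\bar\ell}\{\ell y-\lambda\phi_+(\ell)\},\qquad \Delta(y)=h(y)-2h(y/2)\in[0,h(y)].
$$

Then $g_\theta(Z)=g_\theta(\min\{Z,\eta\})+h(Y)$, and the first term lies in $[0,2]$. Doubling $\lambda$ does not increase that term, and it replaces $h(Y)$ by $2h(Y/2)$. Since $F(2\lambda,\eta)\ge\tilde R\ge F^*-\epsilon$ and $\lambda\ge\epsilon$,

$$
\mathbb Eh(Y)\le2+\mathcal E,\qquad \mathbb E\Delta(Y)\le2\lambda+\mathcal E. \tag{6}
$$

For $y>0$ let $r=h(y)/y\le\bar\ell$. Biconjugacy gives $\lambda\phi_+(r)=\sup_{v\ge0}(rv-h(v))$. The concave function in this supremum vanishes at $0$ and $y$, so its maximum is at most twice its value at $y/2$. Thus $\lambda\phi_+(r)\le\Delta(y)$, and (3) yields

$$
h(y)^2\le V\big(yh(y)+y^2\Delta(y)/\lambda\big). \tag{7}
$$

For $i\ge0$, let $I_i=\mathbf 1\{2^{-i-1}<Y\le2^{-i}\}$ and $b_i=h(2^{-i-1})$. Split $h(Y)I_i$ into

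$$
\min\{h(Y),2b_i\}I_i\qquad\text{and}\qquad(h(Y)-2b_i)_+I_i.
$$

These pieces have the known upper bounds $2b_i$ and $h(2^{-i})$, both at most $2^{-i}\bar\ell$. We claim that each satisfies

$$
U\mu\lesssim2^{-i}V(1+\mathcal E/\epsilon).
$$

For the first piece, $U\mu\le4b_i^2\,\mathbb EI_i\le4\mathbb E[h(Y)^2I_i]$, and (6) and (7) give the claim. The second piece is at most $\Delta(Y)$, so $\mu\le2\lambda+\mathcal E$. Dividing (7) by $h(y)$ at $y=2^{-i}$ gives $U\le3V2^{-i}/\lambda$, and the claim follows.

Query both pieces with size $n2^{-i/4}$, and query $g_\theta(\min\{Z,\eta\})$ with size $n$. The total size is $O(n)$. By (5), the total expected error is

$$
O\big(\sqrt{x\epsilon(\epsilon+\mathcal E)}/n+\epsilon x/n^2\big).
$$

For $n=\sqrt x(\epsilon/\tau)^{1/4}$, this is $O((\epsilon/\tau)^{1/4}\max\{\tau,\mathcal E\})$. Markov's inequality finishes the case when $C_1$ is large.

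**Case (b).** Write $F(\theta)=\lambda+\sum_iy_i$, where $y_i=w_ig_\theta(c_i)\ge0$. Call $i$ *heavy* if $y_i>\tau$. Let $2^{r_0}$ be the least power of two that is at least $10/\tau$. For $r=r_0,\dots,0$, make $8\cdot2^r$ searches of size $\sqrt{8d/2^r}$ for a heavy index not yet found. Their total size is $O(\sqrt{d/\tau})$.

While more than $2^{r-1}$ heavy indices remain, each search in phase $r$ succeeds with probability at least $3/4$. By Hoeffding's inequality, except with probability $e^{-6\cdot2^r}$, the phase either finds $2^r$ indices or leaves at most $2^{r-1}$. Thus, with probability at least $0.99$, either the first phase finds $2^{r_0}$ indices or the phases together find every heavy index.

Estimate the sum of the light terms by a mean query of size $n=C_2\sqrt{d/\tau}$ on the variable $dy_i\mathbf 1\{y_i\le\tau\}$. By (5) and $\tau\le8$, the expected error is

$$
O\big((\tau\sqrt{2+\mathcal E}+\tau^2)/C_2\big)=O\big(\max\{\tau,\mathcal E\}/C_2\big).
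$$

Let $\hat F$ be this estimate plus $\lambda$ plus the terms found. If $2^{r_0}$ terms were found, both $\hat F$ and $F(\theta)$ are at least $10\ge F^*+\tau$, so $\hat F$ is good. If all heavy terms were found, only the light estimate contributes error, and Markov's inequality applies for large $C_2$. Finally, $\sqrt{d/\tau}=\sqrt x(\epsilon/\tau)^{1/2}$. ∎

### A.5 Proof of Proposition 3

By (2), we may assume $N\ge2$. Use half of the rollouts for each of the following two steps.

**Preliminary estimate.** For each integer $r\ge1$, split the same rollouts, drawn from $w$, into $8r$ equal groups, discarding any remainder. On each group, run the case (a) algorithm with $x=cN/r$. Its proof gives expected error $O(\omega(x))$ whether or not $\omega(x)\le d/x$. For small $c$, it either needs no rollouts or has weight $1$ by Proposition 1.

If $N\ge d$ we can compute $R$ exactly, so assume $N<d$. Then $\epsilon(N)=\omega(N)$ and $\omega(x)\lesssim r\epsilon(N)$. By the inequalities of Markov and Hoeffding, an interval $I_r$ of radius $Cr\epsilon(N)$ around the median contains $R$ with probability at least $1-e^{-r}$.

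Following [15], choose $R_0$ in $\bigcap_{r\ge\hat r}I_r$, where $\hat r$ is the least index making this intersection nonempty. Such an index exists because $I_r\supset[0,1]$ for large $r$. If all intervals from index $r$ onward contain $R$, then $R_0\in I_r$. Therefore

$$
\mathbb P\big(|R_0-R|>Cr\epsilon(N)\big)\le2e^{-r}. \tag{8}
$$

**Signed correction.** Apply Propositions 1 and 2 to the other half with $x=cM$. Since $M\le N^2$, a small $c$ ensures that Proposition 1 applies and that $|W|\le e^{L/4}$. Put $\Lambda=CL\epsilon(N)$, with $C$ large, and

$$
\hat C=R_0+W\operatorname{clip}_{[-\Lambda,\Lambda]}(\hat R-R_0).
$$

Given $R_0$, this has the same mean as the projection of $R^\circ$ onto $[R_0-\Lambda,R_0+\Lambda]$. By (2) and (8),

$$
|\mathbb E\hat C-R|\le\mathbb E|R^\circ-R|+\mathbb E(|R_0-R|-\Lambda)_+\lesssim\epsilon(M)+e^{-L}\epsilon(N)\lesssim\epsilon(M).
$$

Also $|\hat C-R|\le|R_0-R|+e^{L/4}\Lambda$, and $e^{L/4}\Lambda\lesssim e^{L/4}L^2\epsilon(M)\lesssim e^{L/2}\epsilon(M)$. Together with (8), this gives the exponential moment. The sampling distributions do not depend on the plan. ∎

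### A.6 Proof of Theorem 1

Abbreviate $R_t(\pi(t))$ to $R_t(\pi)$. Since $\gamma\sigma\le1$, expanding the exponential and using Proposition 3 gives, conditionally on everything before the rollouts of step $t$,

$$
\mathbb Ee^{\gamma(R_t(\pi)-\hat C_t(\pi))}\le1+\gamma\beta+\gamma^2\sigma^2.
$$

Let $Z_t=\sum_\pi v_{t-1}(\pi)e^{-\gamma\hat C_t(\pi)}$. By Jensen's inequality,

$$
\gamma\sum_\pi v_t(\pi)R_t(\pi)\le-\log Z_t+\log\sum_\pi v_{t-1}(\pi)e^{\gamma(R_t(\pi)-\hat C_t(\pi))}.
$$

The last term has expectation at most $\gamma\beta+\gamma^2\sigma^2$. For every $\pi$, we have $-\sum_t\log Z_t\le\log K+\gamma\sum_t\hat C_t(\pi)$. Summing over $t$ gives

$$
\mathrm{Reg}\le2\beta+\gamma\sigma^2+\frac{\log K}{\gamma T}=2\beta+2\sigma\sqrt{\frac{\log K}T}.
$$

Since $e^L\le3T/\log K$, this is $O(\epsilon(M))$. ∎

## B The minimax rate for power balls

### B.1 Proof of Theorem 2

**Upper bound.** For finite $k$, take $\phi(\ell)=\ell^k-1-k(\ell-1)$ and $\rho=\alpha^{1-k}-1$. If $\ell\le2/\alpha$, then $\Phi(\ell)\ge\ell\ge\alpha\ell^2/2$. If $\ell>2/\alpha\ge4$, then $\phi(\ell)\ge\ell^k/2$, so $\Phi(\ell)\ge\ell(\alpha\ell)^{k-1}/2\ge\alpha\ell^2/2$. The same bound holds for $k=\infty$, where $\phi$ is zero on $[0,1/\alpha]$ and infinite elsewhere. Thus $\omega(M)\le\min\{1,\sqrt{2/(\alpha M)}\}$, and Theorem 1 applies.

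**Hard instances.** Fix a small absolute constant $\kappa\le1/10$ and a large absolute constant $A\ge2$. Set

$$
D=d-1,\quad m=\lceil A\sqrt M\rceil,\quad h=\Big\lceil\max\Big\{\alpha D,\frac{m^2}{\kappa^2D},\frac D{m^2}\Big\}\Big\rceil,\quad s=\Big\lfloor\frac{\kappa\sqrt{Dh}}m\Big\rfloor,\quad G=\frac1m\sqrt{\frac Dh}.
$$

Choose $c_0$ so that $D\ge32N$ and $m\le\kappa D/2$. Then $h\le0.6D$ and $1\le s\le\kappa h$. The maximum defining $h$ is at least $1/\kappa$, so

$$
G\gtrsim\min\{1,(\alpha M)^{-1/2},d/M\}. \tag{9}
$$

Give $D$ prototypes belief weight $\alpha/h$ each. The last prototype has the remaining weight and always has cost $0$. A plan *of count $j$* has cost $1$ on a uniformly random $j$-subset of the first $D$ prototypes, and cost $0$ elsewhere. Write its robust cost as $1-\chi(j)$.

The power ball contains every density bounded by $1/\alpha$. By Jensen's inequality under the weights $w_i\ell_i$, its densities satisfy $\sum_iw_i\ell_i^2\le1/\alpha$. Hence $\min\{1,j/h\}\le1-\chi(j)\le\min\{1,\sqrt{j/h}\}$, which gives

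$$
\tfrac12(1-j/h)_+\le\chi(j)\le(1-j/h)_+,\qquad \chi(h-s)\ge\kappa G/4. \tag{10}
$$

Let $H_j$ be the law of the first $N$ costs of a plan of count $j$. Put $\zeta=Ce^{-m^2/(4N)}$ if $m<N$, and $\zeta=0$ otherwise.

**Lemma 3.** *There are probability distributions $\mu,\mu'$ on $\{0,\dots,D\}$ such that*

$$
\mu(h-s)\ge\tfrac15,\qquad \mathbb E_{\mu'}\chi\le C\kappa^2G,\qquad \mathrm{TV}(\mathbb E_\mu H_j,\mathbb E_{\mu'}H_j)\le\zeta.
$$

*Moreover, $\mathrm{TV}(H_{h-s},H_h)\le\zeta+C\kappa$. The constants $C$ do not depend on $\kappa$ or $A$.*

Appendix B.2 contains the proof.

Divide time into $\lfloor\log_2K\rfloor$ blocks of length at most $T_0=\lceil T/\lfloor\log_2K\rfloor\rceil$. There are two plans, and the policies include every sequence that is constant on each block. For large $A$, we have $T_0\zeta\le1/10$: either $L=N$ and $\zeta=0$, or $\zeta\le C(2+T/\log_2K)^{-A^2/4}$.

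Independently for each block, choose a *favored* plan uniformly. At each step, toss a fair coin.

- On heads, the favored plan has count drawn from $\mu$, and the other has count $h$.
- On tails, the favored plan has count $h$, and the other has count drawn from $\mu'$.

All subsets are drawn independently. The first $D$ prototypes are exchangeable, so we may assume that the agent observes the first $N$ of them.

**Regret.** The two choices of favored plan give one-step observation laws within total variation $\zeta$. Fix a step, and condition on heads with favored count $h-s$. This event has probability at least $1/10$. Conditionally on it, the laws of all observations so far, under the two choices, are within total variation

$$
T_0\zeta+2(\zeta+C\kappa)\le1/2
$$

for small $\kappa$. The agent therefore picks the unfavored plan with conditional probability at least $1/4$, and loses $\chi(h-s)$.

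On heads the agent never beats the favored plan. On tails its expected gain is at most $\mathbb E_{\mu'}\chi$. By (10), its expected regret at this step, against the policy that always picks the favored plan, is at least

$$
\kappa G/160-C\kappa^2G\ge\kappa G/320
$$

for small $\kappa$. Averaging over steps and over the random instance, and using (9), proves the lower bound. ∎

### B.2 Proof of Lemma 3

We use two published results.

- **Achieser [16].** Suppose that a $2\pi$-periodic function is real on the real line, and analytic and bounded by $U$ on $|\operatorname{Im}\vartheta|<\tau$. Then it is uniformly within $(8/\pi)Ue^{-n\tau}$ of a trigonometric polynomial of degree at most $n$.
- **Rakhmanov [17].** Suppose that a polynomial of degree at most $n\le D$ is bounded by $1$ at the points $-1+(2j+1)/(D+1)$, $0\le j\le D$. Put $r^2=1-n^2/(D+1)^2$. At every $|y|<r$, its absolute value is at most $C\log\big(\pi/\arctan(\tfrac{D+1}n\sqrt{r^2-y^2})\big)$.

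After rescaling, the second result shows that a polynomial of degree at most $n$ bounded by $1$ on $\{0,\dots,D\}$ is bounded by $C$ on $[n^2/D,D-n^2/D]$. On that interval the argument of the arctangent is at least $1$.

**Tests are nearly polynomials of degree $m$.** Let $f:\{0,1\}^N\to[-1,1]$, and let $B(p)$ be its mean under i.i.d. Bernoulli($p$) bits. Conditioning on the sum of $D$ such bits shows that the numbers $\mathbb E_{H_j}f$ are the order-$D$ Bernstein coefficients of $B$. For complex $\vartheta$ and $p=\sin^2(\vartheta/2)$,

$$
|B(p)|\le(|p|+|1-p|)^N=\cosh^N(\operatorname{Im}\vartheta)\le e^{N(\operatorname{Im}\vartheta)^2/2}.
$$

Apply Achieser's theorem with $\tau=n/N$ and take even parts. This gives polynomials $B_n$ of degree at most $n$ within $3e^{-n^2/(2N)}$ of $B$ on $[0,1]$. Take $B_n=B$ for $n\ge N$.

Write $B-B_m$ as the sum of $B_{2n}-B_n$ over $n=m,2m,\dots$ with $n<N$. By Lemma 1 and $D\ge32N$, each summand has order-$D$ coefficients bounded by

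$$
Ce^{8n^2/D-n^2/(2N)}\le Ce^{-n^2/(4N)}.
$$

The order-$D$ coefficients of $p^i$ are $\binom ji/\binom Di$, a polynomial of degree $i$ in $j$. Since $m^2\ge N$, summing shows that

$$
j\mapsto\mathbb E_{H_j}f\ \text{ is uniformly within }\zeta\text{ of a polynomial of degree at most }m. \tag{11}
$$

**Bounded polynomials are smooth near $h$.** Let $q$ have degree at most $2m$ and be bounded by $1$ on $\{0,\dots,D\}$. Since $4m^2/D\le\min\{h/4,D/100\}$, Rakhmanov's theorem bounds $q$ by $C$ on $[h/4,0.99D]$. Bernstein's derivative inequality gives $|q'|\le Cm/\sqrt{Dh}$ on $[h/2,0.9D]$. A second application gives $|q''|\le Cm^2/(Dh)$ on $[0.9h,1.1h]$. Hence

$$
|q(h-s)-q(h)|\le C\kappa,\qquad |q(h-s)-2q(h)+q(h+s)|\le C\kappa^2.
$$

The first inequality and (11) give the bound on $\mathrm{TV}(H_{h-s},H_h)$. By the second inequality and the Hahn–Banach theorem, there is a signed measure $\nu$ on $\{0,\dots,D\}$ with $\|\nu\|_1\le C\kappa^2\le1/2$ such that

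$$
\delta_{h-s}-2\delta_h+\delta_{h+s}-\nu
$$

annihilates all polynomials of degree at most $2m$.

**Localization.** Write $j=D\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$, and let $\vartheta_0$ correspond to $h-s$. Define

$$
Q(j)=\mathcal F(\vartheta-\vartheta_0)+\mathcal F(\vartheta+\vartheta_0),\qquad \mathcal F(u)=\Big(\frac{\sin(mu/2)}{m\sin(u/2)}\Big)^2.
$$

This is a polynomial in $j$ of degree less than $m$. It satisfies $Q(h-s)\ge1$ and $0\le Q\le2\min\{1,\pi/(m|\vartheta-\vartheta_0|)\}$. For $j\le h$ we have $|j-(h-s)|\le\sqrt{Dh}\,|\vartheta-\vartheta_0|$, and for $j\ge h$ we have $\chi(j)=0$. By (10), for every $j$,

$$
Q(j)\chi(j)\le\frac{2s+2\pi\sqrt{Dh}/m}{h}\le7G.
$$

The nonnegative measures

$$
Q\cdot(\delta_{h-s}+\delta_{h+s}+\nu^-)\qquad\text{and}\qquad Q\cdot(2\delta_h+\nu^+)
$$

agree on polynomials of degree at most $m$. In particular they have the same mass, which lies in $[1,5]$. Normalize them to obtain $\mu$ and $\mu'$. Then $\mu(h-s)\ge1/5$, and $\mathbb E_{\mu'}\chi\le7G\|\nu\|_1$ because $\chi(h)=0$. Finally, (11) gives the total variation bound for the two mixtures. ∎
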